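# THE BEST NETWORK FOR RANDOM MIXTURES: TWO CRITICAL WIDTHS FOR THE COLLAPSE TO LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how wide random mixtures can be before the best network trained on them is merely linear. We study the population minimizer of the squared loss on noisy Bernoulli–Gaussian mixtures of width $\ell$. Let $\kappa$ bound the squared norms of the whitened data points in $\mathbb R^d$. *On mixtures*, the worst-case critical width is $(1+o(1))\,\kappa\log d$ for $\kappa>d\to\infty$. *On unmixed inputs* of comparable norm, it is of order $\kappa^2$, provided that the ridge residuals are bounded and the noise is not too small. Under the same conditions, an explicit convex program approximates the minimizer once $\ell\gg\kappa^{3/2}$. On a model of Gaussian clusters, the minimizer classifies fresh unmixed points correctly from width $d^{3/2+\epsilon}$ up to a threshold of order $d^2/\log d$, although its advantage over linear regression on mixtures vanishes.

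## 1 INTRODUCTION

In SGD on Random Mixtures (SGDRM), proposed by Lee et al. (2018), the learner sees only noisy random linear combinations of about $\ell$ labeled data points. The convergence theory of SGDRM covers linear networks. Its experiments train convolutional networks on mixtures and test them on unmixed images. Accuracy declines at large $\ell$, and on MNIST it reaches $0.92$ at $\ell=128$, roughly the accuracy of a linear classifier.

Some collapse of this kind is inevitable, since wide mixtures are nearly Gaussian and the best predictor for Gaussian data is linear. We ask at which width it happens, and what the best network computes before it does. The answer depends on where the network is evaluated:

*The best network can be linear on the mixtures it is trained on and far from linear on the data it is tested on.*

The reason is that an unmixed point need not resemble a typical mixture. Its most likely explanation can be a mixture that happens to contain many points similar to it. This explanation prevails up to widths nearly quadratic in the dimension.

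**Related Work:** Lee et al. (2019) and Li et al. (2024) analyze the effect of the mixture width on linear models. For dense Gaussian coefficients (Lev et al., 2025), the best predictor is exactly linear. Closest to our question, Chidambaram et al. (2022) describe the optimal classifier for mixup of pairs (Zhang et al., 2018). We know of no such description for wide mixtures in growing dimension.

Conditioning on a sum by exponential tilting is classical in fixed dimension (Daniels, 1954; Zabell, 1980; Van Campenhout & Cover, 1981), and our convex program is the corresponding saddlepoint equation. In growing dimension, the best general error bound we know for saddlepoint densities is of order $d^2/\ell$ (Katsevich, 2025). For random mixtures with $\kappa\asymp d$, we approximate the conditional mean with error $O(d^{3/2}/\ell)$. This reaches the regime $\ell\ll d^2$, where the nonlinearity lies.

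The analysis of subsampled least squares (Drineas et al., 2006), with the matrix Chernoff bound (Tropp, 2012), bounds the gain on mixtures by $O(\kappa/\ell)$ plus a tail term. Theorem 1 improves this to $O(\kappa^2/\ell^2)$ and gives the exact threshold. Our use of the Brascamp–Lieb inequality follows Ball (1989). The predictor we find resembles an exponential associative memory (Demircigil et al., 2017).

## 2 PROBLEM FORMULATION AND THE BEST NETWORK

**Notation:** $\|\cdot\|$ is the Euclidean or operator norm; $(t)_+=\max(t,0)$; $\lesssim$ hides an absolute constant; logarithms are natural.

The dataset is $X=[X_1\cdots X_n]\in\mathbb R^{d\times n}$ with labels $Y=[Y_1\cdots Y_n]\in\mathbb R^{d_y\times n}$. Fix a width $1\le\ell\le n$ and a noise level $\sigma>0$, and put $p=\ell/n$. A mixture is
$$(X',Y')=(XC+Q,\;YC),\qquad C_i=\xi_iG_i,$$
where $\xi_i\sim\mathrm{Bern}(p)$, $G_i\sim N(0,1/\ell)$ and $Q\sim N(0,\sigma^2I_d)$ are independent. We omit the label noise of SGDRM, which adds the same constant to every loss.

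Without bias correction, SGD on mixtures targets $\mathcal J(g)=\mathbb E\|Y'-g(X')\|^2$. The unique continuous minimizer of $\mathcal J$ is
$$f(x)=\mathbb E[Y'\mid X'=x],$$
which we call **the best network**. The best linear map is ridge regression,
$$W=\tfrac1nYX^\top\Sigma^{-1},\qquad \Sigma=\tfrac1nXX^\top+\sigma^2I_d .$$

Write $\|x\|_\Sigma^2=x^\top\Sigma^{-1}x$ and $r_i=Y_i-WX_i$. The data enter our bounds through
$$\kappa\ge\max_i\|X_i\|_\Sigma^2,\qquad \rho=\max_i\|r_i\|,\qquad \nu=\sigma^2/\|\Sigma\|.$$
For well-spread data one can take $\kappa\asymp d$. The **gain** $\Gamma=1-\mathcal J(f)/\mathcal J(W)$ is the largest fraction of the linear loss that any network can remove. We set $\Gamma=0$ if $\mathcal J(W)=0$.

Algorithm 1 defines our approximation $F$ of $f$. It uses the functions
$$q(u)=\frac{pe^{u^2/2\ell}}{1-p+pe^{u^2/2\ell}},\qquad h(u)=\frac{(q(u)-p)\,u}{\ell}.$$
Both $uq(u)$ and $h(u)$ are odd and nondecreasing. In particular, the program in line 1 is strongly convex.

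---
**Algorithm 1** Ridge regression with an associative correction

1: Given $x$, find the minimizer $\theta$ of $\ \frac{\sigma^2}{2}\|\theta\|^2+\sum_i\log\big(1-p+pe^{(\theta^\top X_i)^2/2\ell}\big)-\theta^\top x$

2: Compute the similarities $u_i=\theta^\top X_i$ and the weights $a_i=h(u_i)$

3: Output $F(x)=Wx+\sum_i a_ir_i$

---

Thm. 1 concerns mixtures and Thm. 2 concerns unmixed inputs. The proofs are in the appendix.

**Theorem 1** (Critical width on mixtures). *For every dataset and every $\tau\in(0,1)$,*
$$\Gamma\le\frac{50\,\kappa^2}{\tau^3\ell^2}+8d\exp\Big(-(1-\tau+\tau\log\tau)\frac{\ell}{\kappa}\Big).\tag{1}$$
*Conversely, fix $d$, $\ell$ and an integer $\kappa>d$. The supremum of $\Gamma$ over datasets and noise levels with $\max_i\|X_i\|_\Sigma^2\le\kappa$ is at least $1-\exp(-de^{-\ell/\kappa})$.*

Hence, for fixed $\epsilon>0$ and $\kappa>d\to\infty$, the largest possible gain tends to $1$ if $\ell\le(1-\epsilon)\kappa\log d$, and to $0$ if $\ell\ge(1+\epsilon)\kappa\log d$.

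The theorem also applies to private release. The calibration of Lee et al. (2018, Thm. 1) for $T$ mixtures at privacy level $\varepsilon$ has $\|X_i\|\le1$ and $\ell\sigma^2\ge T/\varepsilon^2$. Taking $\kappa=\sigma^{-2}$ and $\tau=1/2$ gives $\Gamma\le400\varepsilon^4/T^2+8de^{-T/(7\varepsilon^2)}$.

**Theorem 2** (Critical width on unmixed inputs). *Assume that $\kappa\ge1$ and*
$$\ell\ge600\,\kappa\big(\sqrt\kappa+\log(2d\ell/\nu)\big).\tag{2}$$
*Then every $x$ with $\|x\|_\Sigma^2\le\kappa$ satisfies*
$$\|f(x)-F(x)\|\lesssim\frac{\rho\,\kappa^{3/2}}{\ell},\qquad \|F(x)-Wx\|\le\frac{\rho\,\kappa^2}{2\ell}.\tag{3}$$
*Conversely, let $d$ be large, $\kappa=4d/5$ and $\ell\ge\kappa^2$. There are a dataset and a noise level with this $\kappa$, $\rho=1$ and $\nu=1/2$ such that $|f(X_i)-WX_i|\gtrsim\kappa^2/\ell$ at half of the data points.*

The proof shows that $|a_i|\le\kappa/\ell$. A correction of order $\rho$ therefore needs at least of order $\ell/\kappa$ data points acting together. Such groups occur in clustered data.

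## 3 RESULTS ON CLUSTERED DATA

Fix $\alpha>2$, $\gamma\in(0,1]$ and $\sigma>0$. Draw $K=\lceil d^\alpha\rceil$ centers from $N(0,\gamma I_d)$, and give each a uniform label in $\{\pm1\}$. A point of a cluster is its center plus $N(0,(1-\gamma)I_d)$ noise, and it carries the label of the center. All draws are independent. The dataset has $m$ points from each cluster, where $d\le m\le K$. Let $(x,y)$ be a fresh point from one of the clusters, and define
$$b=\frac{\gamma d}{1+\sigma^2},\qquad \ell^\star=\frac{b^2}{2\log(K/d)}.$$

**Theorem 3** (Gaussian clusters). *Fix $\epsilon>0$ and let $d^{3/2+\epsilon}\le\ell\le n$. With probability tending to one as $d\to\infty$, we have $\Gamma=O(d^2/\ell^2)$, $Wx=o(1)$, and*
$$f(x)=\Big(1-\sqrt{\ell/\ell^\star}\Big)_+\,y+o(1).\tag{4}$$

Table 1 lists the resulting regimes. Throughout this range, no network removes more than a vanishing fraction of the linear loss on mixtures. Yet the sign of $f(x)$ is the true label whenever $\ell\le(1-\epsilon)\ell^\star$.

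Table 1: Limiting behavior on Gaussian clusters.

| Width | Gain on mixtures | Ridge prediction $Wx$ | Best network $f(x)$ |
|---|---|---|---|
| $d^{3/2+\epsilon}\le\ell\ll\ell^\star$ | $O(d^2/\ell^2)$ | $0$ | $y$ |
| $\ell=\beta\ell^\star$, $0<\beta<1$ | $O(\log^2d/d^2)$ | $0$ | $(1-\sqrt\beta)\,y$ |
| $\ell\ge\ell^\star$ | $O(\log^2d/d^2)$ | $0$ | $0$ |

Our results concern the population minimizer. Unmixed points can lie far in the tail of the mixture distribution, and we do not claim that a finite network trained on finitely many mixtures reaches $f$ there. The experiments of Lee et al. (2018) use uniform coefficients and no noise, so they fall outside our assumptions. The behavior of $f$ on unmixed inputs for $\kappa\log d\ll\ell\lesssim\kappa^{3/2}$ remains open.

## A PRELIMINARIES

We use four published inequalities.

- **Matrix Chernoff** (Tropp, 2012). Let $A$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $L$, with $\mathbb EA=I$. Then $\mathbb P(\lambda_{\min}(A)\le\tau)\le d\,e^{-(1-\tau+\tau\log\tau)/L}$ for $\tau\in(0,1)$. A deterministic summand may have any norm, since it can be split into small parts.
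- **Harris.** Under a product measure on $\{0,1\}^n$, an increasing function and a decreasing function have nonpositive covariance.
- **Talagrand, moment form** (Giné et al., 2000). Let $S$ be a sum of independent centered vectors of norm at most $L$, and let $v=\sup_{\|e\|=1}\mathbb E(e^\top S)^2$. Then $(\mathbb E\|S\|^k)^{1/k}\lesssim\mathbb E\|S\|+\sqrt{kv}+kL$ for $k\ge1$.
- **Geometric Brascamp–Lieb** (Ball, 1989; Bennett et al., 2008). If $P_jP_j^\top=I$ and $\sum_j\beta_jP_j^\top P_j=I$ with $\beta_j>0$, then $\int\prod_j\phi_j(P_j\omega)^{\beta_j}d\omega\le\prod_j(\int\phi_j)^{\beta_j}$ for all $\phi_j\ge0$.

Except when constructing datasets, we work in whitened coordinates, obtained by applying $\Sigma^{-1/2}$ to the features. The noise covariance becomes a matrix $N\succeq\nu I$, and
$$\tfrac1n\sum_iX_iX_i^\top+N=I,\qquad\|X_i\|^2\le\kappa.$$

Let $R'=Y'-WX'=\sum_iC_ir_i-WQ$. Given $\xi$, the pair $(X',R')$ is centered Gaussian. The normal equations $\frac1n\sum_ir_iX_i^\top=WN$ give
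$$A_\xi:=\mathbb E[X'X'^\top\mid\xi]=N+\tfrac1\ell\sum_i\xi_iX_iX_i^\top,\qquad M_\xi:=\mathbb E[R'X'^\top\mid\xi]=\tfrac1\ell\sum_i(\xi_i-p)r_iX_i^\top .$$
Therefore
$$f(x)-Wx=\mathbb E_\pi[M_\xi A_\xi^{-1}x],\qquad \pi(\xi)\propto\mathbb P(\xi)\det(A_\xi)^{-1/2}e^{-x^\top A_\xi^{-1}x/2}.\tag{5}$$
We often drop the subscript $\xi$.

## B PROOF OF THEOREM 1

**Upper bound.** Losses add over label coordinates, so we may assume scalar labels. We may also assume $\ell\ge4\kappa/\tau$, since (1) is trivial otherwise.

Put $g(x)=f(x)-Wx$, which grows at most linearly by (5). Let $J=\mathcal J(W)$ and
$$H=\mathbb E\,g(X')^2=\mathbb E[R'g(X')]=\Gamma J.$$
For $V\sim N(0,A)$, define
$$\zeta(A)=\mathbb E[A^{-1}Vg(V)],\qquad s(A)^2=\mathbb E\,g(V)^2.$$
Bessel's inequality gives $\zeta^\top A\zeta\le s^2$. Also $\mathbb E\,s(A_\xi)^2=H$ and $\mathbb E[R'g(X')\mid\xi]=M_\xi\zeta(A_\xi)$.

The function $\varrho_\xi^2=\mathbb E[R'^2\mid\xi]=\frac1\ell\sum_i\xi_ir_i^2+WNW^\top$ is increasing in $\xi$ and has mean $J$. Define the increasing event $\mathcal G=\{\lambda_{\min}(A_\xi)\ge\tau/2\}$ and the decreasing event $\mathcal B=\{\lambda_{\min}(A_\xi)\le\tau\}$. By Cauchy–Schwarz and Harris,
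$$\mathbb E[1_{\mathcal B}\,\varrho_\xi\,s(A_\xi)]\le\sqrt{HJ\,\mathbb P(\mathcal B)}.\tag{6}$$
Since $|M\zeta|\le\varrho s$, this bounds the contribution of $\mathcal G^c$ to $H=\mathbb E[M\zeta]$.

For the contribution of $\mathcal G$, apply the identity
$$\mathbb E[(\xi_i-p)\phi(\xi)]=p(1-p)\,\mathbb E[\phi(\xi^{i\to1})-\phi(\xi^{i\to0})]$$
to $\phi=1_{\mathcal G}X_i^\top\zeta(A_\xi)$. With $A_i=A+X_iX_i^\top/\ell$, we obtain
$$\mathbb E[1_{\mathcal G}M\zeta]=\mathbb E\Big[\frac{1_{\mathcal G}}n\sum_{i:\xi_i=0}r_iX_i^\top\big(\zeta(A_i)-\zeta(A)\big)\Big]+\frac{1-p}{\ell}\,\mathbb E\sum_{i:\xi_i=1}r_iX_i^\top\zeta(A)\,1\{\xi\in\mathcal G,\ \xi^{i\to0}\notin\mathcal G\}.\tag{7}$$
The last indicator forces $\lambda_{\min}(A)<\tau/2+\kappa/\ell\le\tau$. Moreover, $\frac1\ell\sum_i\xi_i|r_iX_i^\top\zeta|\le\varrho s$ by Cauchy–Schwarz. So (6) also bounds the second term of (7).

For the first term, fix $\xi\in\mathcal G$ and let $t_{ij}=X_i^\top A^{-1}X_j$. Then $t_{ii}/\ell\le2\kappa/(\tau\ell)\le1/2$. Let $c,c'\sim N(0,1/\ell)$ and $V\sim N(0,A)$ be independent. Gaussian regression and a change of measure give
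$$X_i^\top\zeta(A_i)=\ell\,\mathbb E[c\,g(V+cX_i)]=\mathbb E[g(V)k_i(V)],\qquad k_i(v)=\ell\,\mathbb E\big[c\,e^{cX_i^\top A^{-1}v-c^2t_{ii}/2}\big].$$
Direct computation gives
$$\mathbb E[k_ik_j]=\ell^2\,\mathbb E[cc'e^{cc't_{ij}}]=t_{ij}(1-t_{ij}^2/\ell^2)^{-3/2},\qquad \mathbb E[k_i\,X_j^\top A^{-1}V]=t_{ij}.$$
Hence the functions $k_i(V)-X_i^\top A^{-1}V$ have Gram matrix $(t_{ij}\psi_{ij})$, where $\psi_{ij}=(1-t_{ij}^2/\ell^2)^{-3/2}-1$.

The matrix $\psi$ is positive semidefinite, being an entrywise power series in $t$ with nonnegative coefficients. By Schur's inequality, the Gram matrix has norm at most
$$\|t\|\max_i\psi_{ii}\le\frac{2n}{\tau}\cdot\frac{12\kappa^2}{\tau^2\ell^2}.$$
Since $\frac1n\sum_ir_i^2\le J$, the first term of (7) is at most $5\tau^{-3/2}(\kappa/\ell)\sqrt{HJ}$. Altogether,
$$\sqrt\Gamma\le5\tau^{-3/2}\kappa/\ell+2\sqrt{\mathbb P(\mathcal B)}.$$
Squaring and applying the matrix Chernoff bound gives (1).

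**Lower bound.** Let $n$ be a multiple of $\kappa$. For each $j\le d$, take a group of $n/\kappa$ copies of $(e_j,0)$. Let the remaining points equal $(\eta\mathbf 1,1)$, and set $\sigma=\eta^2$. Since $\Sigma\succeq I/\kappa$, all points have $\|X_i\|_\Sigma^2\le\kappa$ for small $\eta$. As $\eta\to0$, we have $W\to0$ and $\mathcal J(W)\to\mathbb EY'^2>0$.

Here $X'_j=\eta Y'+S_j+Q_j$, where $S_j$ is the sum of the coefficients in group $j$. Let $E$ be the event that some group is not sampled. It is independent of $Y'$.

Consider the predictor that finds the coordinate $x_j$ of least modulus. It outputs $x_j/\eta$ clipped to $[-L,L]$ if $|x_j|\le\sqrt\eta$, and $0$ otherwise. As $\eta\to0$, its output converges boundedly to $1_E$ times the clipped value of $Y'$. Letting $L\to\infty$ afterwards gives
$$\liminf_{\eta\to0}\Gamma\ge\mathbb P(E)=1-\big(1-(1-p)^{n/\kappa}\big)^d.$$
As $n\to\infty$, the right side tends to $1-(1-e^{-\ell/\kappa})^d\ge1-\exp(-de^{-\ell/\kappa})$. ∎

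## C PROOF OF THEOREM 2

The map $x\mapsto\theta$ does not involve the labels, and $f,F,W$ are linear in them. Projecting the labels on a unit vector, we may assume that they are scalar. Put $\Delta=\kappa^2/\ell$ and $q_i=q(u_i)$.

**Step 1: the weights.** The optimality condition in Algorithm 1 reads
$$x=\theta+\sum_ia_iX_i=\bar A\theta,\qquad \bar A=N+\tfrac1\ell\sum_iq_iX_iX_i^\top\succeq I.\tag{8}$$
Thus $\theta^\top\bar A\theta=x^\top\bar A^{-1}x\le\kappa$. It follows that
$$\|\theta\|^2\le\kappa,\qquad|u_i|\le\kappa,\qquad\tfrac1\ell\sum_iq_iu_i^2\le\kappa.$$
From $p\le q_i\le pe^{u_i^2/2\ell}$ we get $0\le q_i-p\le q_i\min(1,u_i^2/2\ell)$. Consequently,
$$\frac1\ell\sum_i(q_i-p)\le\frac{\kappa}{2\ell},\qquad\sum_i|a_i|\le\min\Big(\frac{\kappa^2}{2\ell},\frac{\kappa}{\sqrt{2\ell}}\Big),\qquad|a_i|\le\frac\kappa\ell.\tag{9}$$
This proves the second inequality in (3).

**Step 2: tilting.** Change coordinates once more, by $\bar A^{-1/2}$. Now $\bar A=I$ and $\theta=x$, while the $u_i$ are unchanged and $\|X_i\|^2,\|x\|^2\le\kappa$. By (2) and (9), $\Delta\le\sqrt\kappa$ and $\frac1\ell\sum_iq_i\le2$. Before the change, $\|\bar A\|\le1+\Delta/2\le2\ell$. So we now have $N\succeq\nu_0I$, where $\nu_0=\nu/(2\ell)$.

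Let $\mathbb P_q$ make the $\xi_i$ independent $\mathrm{Bern}(q_i)$, so that $\mathbb E_qA=I$. Put $z=(A-I)x$. We have
$$z^\top A^{-1}z=x^\top Ax-2\|x\|^2+x^\top A^{-1}x,\qquad x^\top Ax=x^\top Nx+\tfrac1\ell\sum_i\xi_iu_i^2 .$$
Therefore the posterior in (5) is
$$\pi=\frac wZ\,\mathbb P_q,\qquad w=\det(A)^{-1/2}e^{-z^\top A^{-1}z/2},\qquad Z=\mathbb E_qw.$$

Let $\mathcal B=\{\lambda_{\min}(A)\le1/2\}$. Condition (2) implies $\ell/\kappa\ge600(\Delta+\log(d/\nu_0))$. The matrix Chernoff bound then gives
$$\mathbb P_q(\mathcal B)\le de^{-\ell/(7\kappa)}\le\nu_0^4e^{-80\Delta}.\tag{10}$$

**Step 3: $\mathbb E_q\det(A)^{-1}\le e^{36\Delta}$.** Start from
$$\det(A)^{-1}=(2\pi)^{-d}\iint e^{-(\omega^\top A\omega+\omega'^\top A\omega')/2}\,d\omega\,d\omega'.$$
For a unit vector $e$, write $s_e=\big((e^\top\omega)^2+(e^\top\omega')^2\big)/2$. Discard zero data points, and put
$$e_i=X_i/\|X_i\|,\qquad\eta_i=\|X_i\|^2/\ell\le\eta:=\kappa/\ell,\qquad\Phi(s)=(1-e^{-\eta s})/\eta.$$
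Then $\mathbb E_qe^{-\xi_i\eta_is}\le\exp(-q_i(1-e^{-\eta_is}))\le e^{-q_i\eta_i\Phi(s)}$.

Diagonalize $N-\nu_0I=\sum_j\lambda_jv_jv_j^\top$. Set $\beta_i=q_i\eta_i/(1-\nu_0)$ and $\beta_j'=\lambda_j/(1-\nu_0)$, so that
$$\sum_i\beta_ie_ie_i^\top+\sum_j\beta_j'v_jv_j^\top=I.$$
Distributing the part $\nu_0I$ of $N$ according to this identity, the expected integrand is at most
$$\prod_i\exp\big(-\nu_0s_{e_i}-(1-\nu_0)\Phi(s_{e_i})\big)^{\beta_i}\prod_j\exp(-s_{v_j})^{\beta_j'}.$$
Apply Brascamp–Lieb to the maps $(\omega,\omega')\mapsto(e^\top\omega,e^\top\omega')$. In polar coordinates each planar integral contributes a factor $2\pi$. These factors cancel $(2\pi)^{-d}$, because the weights sum to $d$. Thus
$$\mathbb E_q\det(A)^{-1}\le I_0^{\sum_i\beta_i},\qquad I_0=\int_0^\infty e^{-\nu_0s-(1-\nu_0)\Phi(s)}ds.$$
On $[0,1/\eta]$, the integrand is at most $e^{-s+\eta s^2/2}\le e^{-s}+\frac{\eta s^2}2e^{-s/2}$, whose integral is at most $1+8\eta$. The remaining range contributes at most $\nu_0^{-1}e^{-0.3/\eta}\le\nu_0\le\eta$. So $I_0\le1+9\eta$. Since $\sum_i\beta_i\le4\kappa$, the claim follows.

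**Step 4: comparing $\pi$ with $\mathbb P_q$.** We have $\mathbb E_q\|z\|^2\le\ell^{-2}\sum_iq_iu_i^2\|X_i\|^2\le\Delta$. Off $\mathcal B$, $z^\top A^{-1}z\le2\|z\|^2$. On $\mathcal B$, $z^\top A^{-1}z\le x^\top Ax+\kappa/\nu_0$. By Harris and (10),
$$\mathbb E_q[z^\top A^{-1}z]\le2\Delta+(\kappa+\kappa/\nu_0)\mathbb P_q(\mathcal B)\le3\Delta.$$
Concavity gives $\mathbb E_q\log\det A\le0$. Jensen's inequality therefore yields $Z\ge e^{-2\Delta}$. Together with Step 3, this gives
$$\mathbb E_q(w/Z)^2\le e^{40\Delta},\qquad\mathbb E_\pi[z^\top A^{-1}z]\le2\log\frac{\mathbb E_q\det(A)^{-1/2}}{Z}\le40\Delta.\tag{11}$$
The second bound is Jensen's inequality for $\mathbb E_\pi e^{z^\top A^{-1}z/2}$.

Write $\|\cdot\|_k$ for the $L^k(\mathbb P_q)$ norm. Hölder's inequality and interpolation of $w/Z$ between $L^1$ and $L^2$ give
$$\mathbb E_\pi|U|\le e^{40\Delta/k}\|U\|_k\qquad\text{for every $U$ and every }k\ge2.\tag{12}$$

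**Step 5: the error.** Split $M=B+D$, where
$$B=\tfrac1\ell\sum_i(\xi_i-q_i)r_iX_i^\top,\qquad D=\tfrac1\ell\sum_i(q_i-p)r_iX_i^\top.$$
We have $Dx=F(x)-Wx$ and $A^{-1}x=x-A^{-1}z$. Hence (5) becomes
$$f(x)-F(x)=\mathbb E_\pi[Bx]-\mathbb E_\pi[MA^{-1}z].\tag{13}$$

The variable $Bx$ is centered under $\mathbb P_q$. Its variance is at most $\rho^2\kappa/\ell$, and its summands are at most $\rho\kappa/\ell$ in modulus. If $\Delta\le1$, then (11) gives
$$|\mathbb E_\pi Bx|\le\|w/Z-1\|_2\|Bx\|_2\lesssim\rho\sqrt{\Delta\kappa/\ell}.$$
If $\Delta>1$, use (12) with $k=2\Delta$ and Talagrand's inequality. This gives the same bound, because $\Delta\kappa/\ell\le1$.

For the second term of (13), Cauchy–Schwarz and (9) give $\|D\|\le\rho\sqrt{\kappa/2\ell}$. The vector $B$ has $\mathbb E_q\|B\|^2\le2\rho^2\kappa/\ell$. Its variance in any direction is at most $\rho^2/\ell$, and its summands have norm at most $\rho\sqrt\kappa/\ell$. Since $1+\Delta\le2\sqrt\kappa$, Talagrand's inequality gives
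$$\|M\|_k\lesssim\rho\sqrt{\kappa/\ell}\qquad\text{for }k\le8(1+\Delta).$$
Apply (12) with $k=2+\Delta$ off $\mathcal B$, and with $k=2$ on $\mathcal B$. By (10),
$$\mathbb E_\pi[MA^{-1}M^\top]\le2e^{40}\|M\|_{4+2\Delta}^2+\nu_0^{-1}e^{20\Delta}\,\mathbb P_q(\mathcal B)^{1/4}\|M\|_8^2\lesssim\rho^2\kappa/\ell.$$
Cauchy–Schwarz and (11) now give $|\mathbb E_\pi MA^{-1}z|\lesssim\rho\sqrt{\Delta\kappa/\ell}$. Since $\sqrt{\Delta\kappa/\ell}=\kappa^{3/2}/\ell$, this proves (3).

**Step 6: the converse.** Take equally many copies of $(e_j,1)$ and $(2e_j,-\frac12)$ for each $j\le d$, with $n\ge2\ell$ and $\sigma^2=5/(2d)$. Then $\Sigma=(5/d)I$ and $W=0$, and $\kappa,\rho,\nu$ have the stated values.

At $x=2e_j$, the minimizer is $\theta=te_j$. With $\lambda(u)=q(u)/p$,
$$t\big(5+\lambda(t)+4\lambda(2t)\big)=4d,\qquad F(x)=\frac{t}{2d}\big(\lambda(t)-\lambda(2t)\big).$$
Since $\lambda\ge1$, we have $2t\le\kappa$. Then $\ell\ge\kappa^2$ gives $\lambda(2t)\le\sqrt e$, and hence $t\ge0.3d$.

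The derivative of $\lambda$ with respect to $s=u^2/2\ell$ is at least $(1-p)e^{-s}$, which is at least $1/(2\sqrt e)$ for $s\le1/2$. Thus $|F(x)|\gtrsim\kappa^2/\ell$. For large $d$, condition (2) holds and the error $\kappa^{3/2}/\ell$ in (3) is of smaller order. ∎

## D PROOF OF THEOREM 3

Constants in this section may depend on $\alpha,\gamma,\sigma,\epsilon$.

**Step 1: geometry.** In the original coordinates, the following hold with probability tending to one.

- All data points and $x$ have squared norm at most $2d$. Two distinct points have inner product $\gamma d+O(\sqrt{d\log d})$ if they share a cluster, and $O(\sqrt{d\log d})$ otherwise. This is Bernstein's inequality with a union bound over polynomially many pairs.
- $\|\frac1nXX^\top-I\|=O(\sqrt{d/K})$. Split the data into $m$ groups with one point from each cluster. Each group consists of $K$ independent standard Gaussian vectors, so the standard covariance bound fails for it with probability at most $2e^{-d}$.
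- $\|\frac1nXY^\top\|\le2\sqrt{d/K}$, because this vector is centered Gaussian with covariance at most $I/K$.

Since $\alpha>2$, it follows that $Wx=o(1)$ and $r_i=Y_i+o(1)$ uniformly. We may take $\kappa=3d$, and $\nu$ is bounded below. Theorem 1 gives $\Gamma=O(d^2/\ell^2)$, and Theorem 2 gives $f(x)=F(x)+o(1)$.

Whitening divides inner products by $1+\sigma^2$, up to an error $O(d\sqrt{d/K})=o(\sqrt d)$. So the whitened inner product of distinct points is within $\mu$ of $b$ if they share a cluster, and within $\mu$ of $0$ otherwise, for some $\mu\asymp\sqrt{d\log d}$.

Let $\mathcal S$ index the cluster of $x$, and put $a=\sum_{i\in\mathcal S}a_i$. We will repeatedly use
$$|h(u)|\le\tfrac1n|u|\big(e^{u^2/2\ell}-1\big).\tag{14}$$

**Step 2: the cluster of $x$.** By (8) and (9), uniformly over $i\in\mathcal S$,
$$u_i=b(1-a)+O\big(\mu+\mu d/\sqrt\ell+d^2/\ell\big)=b(1-a)+o\big(\min(\sqrt\ell,d)\big).\tag{15}$$
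By (14), the indices in $\mathcal S$ with $|u_i|\le\sqrt\ell$ contribute at most $\kappa/K=o(1)$ to $\sum_i|a_i|$.

If $a>1$, then (15) gives $u_i\le\sqrt\ell$ throughout $\mathcal S$, so $a\le o(1)$, a contradiction. Hence $a\le1$ and $u_i\ge-\sqrt\ell$ on $\mathcal S$. It follows that $\sum_{\mathcal S}|a_i|=a+o(1)$.

Pass to a subsequence on which $1-a\to t\in[0,1]$ and $\ell/\ell^\star\to\beta\in[0,\infty]$. By (15), for $i\in\mathcal S$,
$$\frac{u_i^2}{2\ell}=(t+o(1))^2\,\frac{\ell^\star}{\ell}\log\frac Kd .$$

Suppose $t<\min(1,\sqrt\beta)$. Then $e^{u_i^2/2\ell}\le(K/d)^{1-\delta}$ for some $\delta>0$. By (14), $|a|\le3(K/d)^{-\delta}\to0$, which contradicts $t<1$.

Suppose $t>\sqrt\beta$. Then $e^{u_i^2/2\ell}\ge(K/d)^{1+\delta}$ for some $\delta>0$. Since $q(u)\ge\frac12\min(1,pe^{u^2/2\ell})$,
$$a\ge\frac{tb}{2}\Big[\frac12\min\Big(\frac m\ell,\frac{(K/d)^{1+\delta}}{K}\Big)-\frac1K\Big].$$
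The right side tends to infinity, because $m\ge d$ and eventually $\ell\le\ell^\star=O(d^2/\log d)$. This contradicts $a\le1$.

Thus $t=\min(1,\sqrt\beta)$ along every such subsequence, and $a=(1-\sqrt{\ell/\ell^\star})_++o(1)$.

**Step 3: the other clusters.** Write $\theta=\theta_0-e$, where
$$\theta_0=x-\sum_{i\in\mathcal S}a_iX_i,\qquad e=\sum_{j\notin\mathcal S}a_jX_j.$$
By Step 2, $\|\theta_0\|\le3\sqrt\kappa$, and $v_j=\theta_0^\top X_j$ satisfies $|v_j|\le3\mu$ for $j\notin\mathcal S$. For $|v|\le4\mu$, (14) gives $|h(v)|\le\eta|v|/n$ with $\eta=O(\mu^2/\ell)$.

We have $v_j-u_j=e^\top X_j$. Since $h$ is nondecreasing and $\frac1n\sum_jX_jX_j^\top\preceq I$,
$$\|e\|^2=\sum_{j\notin\mathcal S}h(u_j)(v_j-u_j)\le\sum_{j\notin\mathcal S}h(v_j)\,e^\top X_j\le\eta\,\|\theta_0\|\,\|e\|.$$
So $\|e\|=O(d^{3/2}\log d/\ell)=o(1)$, and $|u_j|\le4\mu$ for all $j\notin\mathcal S$. Therefore
$$\sum_{j\notin\mathcal S}|a_j|\le\frac\eta n\sum_j|u_j|\le\eta\|\theta\|=o(1).$$
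Finally, $F(x)=Wx+\sum_ia_ir_i=a\,y+o(1)$, which proves (4). ∎
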